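# BEST ATTAINABLE TAIL PERFORMANCE IN REGRESSION WITH EXPONENTIALLY TAILED ERRORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

He, Jurečková, Koenker and Portnoy score a regression estimator by how fast the tail of its largest fitting error decays, relative to the tail of one observation. Under Gaussian errors, least squares with $n$ observations and $p$ parameters scores at most $n/p$. We ask for the highest possible score when both the design and the estimator may be chosen. The error density $f$ is assumed symmetric and locally bounded away from zero, with $-\log f(z)\sim b|z|^r$.

For $r\ge2$ the answer is $n/p$, to within one. For $1\le r<2$ it is $(1+o(1))\,n/p^{r/2}$ as $p\to\infty$ and $n/p\to\infty$. A single block design built on a finite plane, with a single closed-form trimmed estimator, attains this value for all such $r$. For $r<1$ we obtain the order of magnitude in the same limit, but not the constant.

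In that limit, and for $1\le r<2$, linear equivariant estimators reach the optimum if and only if $r>4/3$ and $n/p^{r/(2r-2)}\to\infty$. Under Laplace errors the best scores are asymptotically $n/p$ for linear estimators, $n/(2\sqrt p)$ for the $l_1$ estimator, and $n/\sqrt p$ overall.

## 1. Introduction

Jurečková (1981) compared estimators of location, at a fixed sample size, by the rates at which their tails vanish. He, Jurečková, Koenker and Portnoy (1990), hereafter HJKP, carried the idea over to the linear model

$$Y=X\beta+e. \tag{1.1}$$

Here $X$ is a fixed $n\times p$ matrix of rank $p$ with rows $x_i$, and the errors are independent with a common symmetric distribution $F$. Their measure of performance is

$$B(a,T)=\frac{-\log\,\sup_\beta P_\beta\big(\max_i|x_i(T-\beta)|>a\big)}{-\log(1-F(a))}. \tag{1.2}$$

The supremum is superfluous for regression equivariant $T$. We insert it so that all measurable estimators may compete. Write $\underline B$ and $\bar B$ for the lower and upper limits of (1.2) as $a\to\infty$.

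For algebraically tailed errors, HJKP tied these limits to the breakdown point. For exponentially tailed errors, where $-\log(1-F(a))\sim ba^r$, they studied least squares. If $\bar h$ is the largest diagonal entry of the hat matrix, they found

$$\bar h^{1-r}\le\underline B\le\bar B\le\bar h^{-r}\qquad(1<r\le2),$$

and the exact value $1/\bar h$ for Gaussian errors. Since $\bar h\ge p/n$, they proposed $n/p$ as the Gaussian benchmark. They also suspected that the value $n$, which the sample mean achieves, is out of reach beyond the location model. Later work has treated non-monotone location estimators (Kušnier and Mizera (2001)), least squares in random designs (Jurečková, Koenker and Portnoy (2001)) and one-step estimators (Jurečková (2012)).

These papers evaluate given procedures, and they leave open what it costs to have $p$ parameters instead of one. How large can tail performance be, over all designs and all estimators? Must the $n$ observations be shared out among the parameters, as the ratio $n/p$ suggests?

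We assume throughout:

CONDITION F. *$F$ has a symmetric density $f$, bounded away from zero on bounded sets, and $-\log f(z)/(b|z|^r)\to1$ as $|z|\to\infty$, for some $b>0$ and $r>0$.*

This is the density form of the Type I condition of HJKP, and it implies theirs. Let $B^*(n,p)$ be the supremum of $\underline B$ over all $n\times p$ designs of rank $p$ and all estimators. Our upper bounds are proved for $\bar B$, so either limit could be used. Asymptotic statements about $B^*$ refer to any sequence of pairs $(n,p)$ with

$$p\to\infty,\qquad n/p\to\infty. \tag{1.3}$$

The limit in $a$ is always taken first.

THEOREM 1.1. *Assume Condition F.*

*(i) If $r\ge2$, then $\lfloor n/p\rfloor\le B^*(n,p)\le n/p$.*

*(ii) If $1\le r<2$, then $B^*(n,p)\le np^{-r/2}$, and under (1.3)*

$$B^*(n,p)\sim np^{-r/2}.$$

*This is attained by a design with an intercept and a regression and scale equivariant estimator, neither of which depends on $F$.*

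*(iii) If $0<r<1$, then under (1.3)*

$$\big(\tfrac12\gamma_r-o(1)\big)\,np^{-r/2}\le B^*(n,p)\le\big(2^{r-1}+o(1)\big)\,np^{-r/2},$$

*where $\gamma_r=E|Z|^r$ for standard normal $Z$.*

Thus the benchmark $n/p$ is right only for tails at least as light as the Gaussian. Under Laplace errors, $p$ parameters cost a factor $\sqrt p$. Neither least squares nor maximum likelihood achieves this value, on any design. As $r\downarrow0$, both constants in (iii) tend to $1/2$, the fraction familiar from breakdown theory.

The exponent $r/2$ has antecedents in the geometry of normed spaces. Our upper bound passes through the ratio $\|v\|_r/\|v\|_\infty$ on the column space of $X$. Its extremal order is known from the theory of absolutely summing norms (Garling and Gordon (1971)). It reappears in work on $l_r$ sensitivities (Woodruff and Yasuda (2023, Theorems 1.6 and 1.7)). Nearly equiangular systems are known to be extremal in the related problem of projection constants; see König (1985) and Deręgowska and Lewandowska (2026). From such facts and a minimum distance estimator one could assemble the order of magnitude in (ii).

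They do not give the constant. Criterion (1.2) requires all $n$ fitted values to come from one vector $T$. The usual way to arrange this, minimum distance fitting, can lose a factor $2^r$, and for some designs every estimator suffers a loss. Our main contributions are a construction that loses nothing asymptotically, and an exact account of when linear estimators can match it.

Section 2 gives upper bounds valid for every design. Section 3 presents the construction and completes the proof of Theorem 1.1. Section 4 determines how far linear estimators and the $l_1$ estimator fall short. The last section lists what remains open.

## 2. Bounds on Tail Performance for Arbitrary Designs

Write $\|w\|_r^r=\sum_i|w_i|^r$ for every $r>0$. Let $\mathcal E$ be the column space of $X$, and let $Q=[-1,1]^n$. Two standard devices turn questions about tails into deterministic ones.

LEMMA 2.1. *(i) If $c\,\|X(T(y)-\beta)\|_\infty^r\le\|y-X\beta\|_r^r$ for all $y$ and $\beta$, then $\underline B\ge c$.*

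*(ii) For fixed $w\in\mathbf R^n$, as $a\to\infty$,*

$$\inf_{d\in Q}\prod_if(aw_i+d_i)\ge\exp\{-ba^r(\|w\|_r^r+o(1))\}.$$

*Proof.* For $0<\lambda<b$, the constant $C=E\exp(\lambda|e_1|^r)$ is finite. In (i), the probability in (1.2) is at most

$$P(\|e\|_r^r>ca^r)\le C^n\exp(-\lambda ca^r).$$

Let $a\to\infty$ and then $\lambda\uparrow b$. In (ii), use the tail of $f$ where $w_i\ne0$, and its lower bound on $[-1,1]$ where $w_i=0$. ■

The next lemma is a testing bound in the spirit of Sievers (1978). Its deterministic content is the radius of information of optimal recovery (Micchelli and Rivlin (1977)).

LEMMA 2.2. *Let $v^1,\dots,v^l\in\mathcal E$ be such that $\max_j\|g-v^j\|_\infty\ge1$ for all $g\in\mathcal E$. Then, for every estimator and every $y\in\mathbf R^n$,*

$$\bar B\le\max_j\|y-v^j\|_r^r.$$

*Proof.* Fix $\alpha>1$. Let $P_j$ be the law of $Y$ when $X\beta=\alpha av^j$, and let $f_j$ be its density. Every value of $Y$ lies in at least one of the events

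$$A_j=\{\|XT-\alpha av^j\|_\infty>a\}.$$

By Lemma 2.1(ii),

$$\sum_jP_j(A_j)\ge\int_{\alpha ay+Q}\min_jf_j\ge\exp\Big\{-b\alpha^ra^r\big(\max_j\|y-v^j\|_r^r+o(1)\big)\Big\}.$$

Let $a\to\infty$ and then $\alpha\downarrow1$. ■

Taking $y=0$ and the two points $\pm v$ gives

$$\bar B\le\|v\|_r^r\qquad\text{for all }v\in\mathcal E\text{ with }\|v\|_\infty=1. \tag{2.1}$$

The hat matrix $H=(h_{ij})$ supplies a convenient $v$. Choose $i_0$ with $h_{i_0i_0}=\bar h$, and put $v_i=h_{ii_0}/\bar h$. Since $H$ is an orthogonal projection of rank $p$,

$$v\in\mathcal E,\qquad v_{i_0}=\|v\|_\infty=1,\qquad\|v\|_2^2=1/\bar h\le n/p. \tag{2.2}$$

THEOREM 2.1. *Under Condition F, the following hold for every design and every estimator.*

*(i) If $r\ge2$, then $\bar B\le1/\bar h\le n/p$.*

*(ii) If $r<2$, then $\bar B\le1+(n-1)^{1-r/2}(n/p-1)^{r/2}\le np^{-r/2}$.*

*(iii) If $r<1$, then $\bar B\le2^{r-1}(np^{-r/2}+1)$.*

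*Proof.* Take $v$ as in (2.2). For $r\ge2$ we have $\|v\|_r^r\le\|v\|_2^2$, and (2.1) gives (i).

For $r<2$, apply Hölder's inequality to the $n-1$ coordinates other than $i_0$. This bounds $\|v\|_r^r$ by the middle expression in (ii). A second application of Hölder's inequality gives the last expression.

For (iii), the numbers $|v_i|^r$ are at most one, so they can be split into two groups whose sums differ by at most one. Put $y_i=v_i$ in one group and $y_i=-v_i$ in the other. Then

$$\|y\pm v\|_r^r\le2^{r-1}(\|v\|_r^r+1),$$

and Lemma 2.2 applies. ■

*Remarks.* Under Condition F, the theorem confirms that $\bar B<n$ whenever $p\ge2$. Part (ii) also shows that the requirement $n/p\to\infty$ cannot be dropped from Theorem 1.1(ii). If $n/p\to\lambda<\infty$, a factor of at least $(1-1/\lambda)^{r/2}$ is lost.

The bound (2.1) is not always attainable. Let $r=1$ and $\mathcal E=\{v\in\mathbf R^3:v_1+v_2+v_3=0\}$, so that (2.1) reads $\bar B\le2$. Take $y=(\frac12,\frac12,\frac12)$, and obtain $v^j$ from $y$ by subtracting $3/2$ from its $j$th coordinate. Then $\sum_j(g_j-v^j_j)=3$ for all $g\in\mathcal E$, and Lemma 2.2 gives $\bar B\le3/2$.

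The same vector $v$ shows that no design can be optimal on both sides of the Gaussian.

COROLLARY. *Let $r<2<r'$ and $p\to\infty$. Suppose that one sequence of designs admits estimators with $\bar B\ge\alpha np^{-r/2}$ under an error law of exponent $r$. Suppose it also admits estimators with $\bar B\ge\alpha'n/p$ under a law of exponent $r'$. Here $\alpha,\alpha'\ge0$ are constants, and both laws satisfy Condition F. Then $\alpha^{2/r}+\alpha'\le1$.*

*Proof.* Let $\theta n/p$ be the sum of $v_i^2$ over the coordinates with $|v_i|>p^{-1/4}$, so that $0\le\theta\le1$. Treating these coordinates and the rest separately,

$$\|v\|_r^r\le\{p^{(r-2)/4}+(1-\theta)^{r/2}\}\,np^{-r/2},\qquad\|v\|_{r'}^{r'}\le\{\theta+p^{(2-r')/4}\}\,n/p.$$

Now apply (2.1) twice. ■

## 3. Tail Performance of a Trimmed Estimator in Block Designs

Near equality in Theorem 2.1(ii) calls for a hat matrix whose off-diagonal entries have nearly equal magnitudes. We obtain one by placing a two-level design on each of a family of lines in a finite plane. Combining two-level designs with incomplete blocks is the idea of Box and Behnken (1960). Closely related arrays appear as mutually unbiased bases in Wocjan and Beth (2005), and as equiangular frames in Fickus, Mixon and Tremain (2012).

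Let $q\equiv3\pmod4$ be a prime with $q^2\ge p-1$. By Paley (1933), there is a Hadamard matrix of order $q+1$. Normalize its first column to ones and delete that column. This leaves a $(q+1)\times q$ matrix $W$ of signs. Its columns are orthogonal to each other and to the constant vector, and any two distinct rows have inner product $-1$. Index the columns by $\mathbf F_q=\{0,\dots,q-1\}$.

Choose integers $3\le k\le q$ and $t\ge1$. Put $m=t(q+1)$ and $N=kqm$, and suppose $N\le n$. The model has an intercept and $p-1$ factors, laid out as follows.

1. Identify the factors with the set $S$ of the first $p-1$ points of $\mathbf F_q^2$ in lexicographic order.
2. Take the $kq$ lines $L=\{(z,\sigma z+\tau):z\in\mathbf F_q\}$ with $\sigma\in\{0,\dots,k-1\}$ and $\tau\in\mathbf F_q$. Every point lies on exactly $k$ of them, and two of them share at most one point.
3. Stack $t$ copies of $W$ to form an $m\times q$ array. The columns of each copy may be multiplied by arbitrary signs.
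4. Give each line $L$ a block $I_L$ of $m$ runs. In this block, a factor in $L\cap S$ with first coordinate $z$ follows column $z$ of the array. All other factors are set to zero.
5. In the remaining $n-N$ runs, set every factor to zero.

Then $X'X=\operatorname{diag}(n,km,\dots,km)$.

Each block through factor $j$ gives its own estimate of $\beta_j$,

$$\hat\beta_{L,j}=\frac1m\sum_{i\in I_L}x_{ij}Y_i.$$

Least squares would average these $k$ numbers. *Let $T_j$ be their average after the largest and the smallest have been discarded.* Estimate the intercept by $\bar Y$. The resulting estimator $T$ is regression and scale equivariant.

THEOREM 3.1. *For this design and estimator, and every error vector $e$,*

$$\max_i|x_i(T-\beta)|\le\kappa\|e\|_1,\qquad\kappa=\frac1n+\frac1{(k-2)m}. \tag{3.1}$$

*Consequently $\underline B\ge n(n\kappa)^{-r}$ under Condition F, for every $r\ge1$.*

*Proof.* The intercept is estimated with error $\bar e$, and $|\bar e|\le\|e\|_1/n$. By orthogonality within blocks, the errors $\eta_{L,j}=\hat\beta_{L,j}-\beta_j$ satisfy

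$$|\eta_{L,j}|\le\epsilon_L:=\frac1m\sum_{i\in I_L}|e_i|.$$

We claim that, for *any* line $L_0$ through $j$,

$$|T_j-\beta_j|\le\frac1{k-2}\sum_{L\ni j,\ L\ne L_0}|\eta_{L,j}|. \tag{3.2}$$

This is clear if $\eta_{L_0,j}$ was discarded. If it was retained, it lies between the two discarded values. One of those is then at least as large in absolute value, and can replace it in the bound. This proves (3.2).

Now let $i\in I_{L_0}$, and sum (3.2) over $j\in L_0\cap S$. A line $L\ne L_0$ occurs at most once, because it meets $L_0$ in at most one point. Hence

$$|x_i(T-\beta)|\le|\bar e|+\frac1{k-2}\sum_{L\ne L_0}\epsilon_L\le\kappa\|e\|_1.$$

For a run outside all blocks, the error is just $\bar e$. This proves (3.1). Finally, $\|e\|_1^r\le n^{r-1}\|e\|_r^r$ for $r\ge1$, so Lemma 2.1(i) applies. ■

*Remarks.* The trimming lets us leave out whichever block contains the point being fitted, and it does so for all blocks at once. Without it, an error in run $i$ would enter all the coefficients of its own block, and these contributions would add up in the $i$th fitted value.

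The gain is visible at modest sizes. Take $q=k=7$ and $t=1$, with $p=50$ and $n=392$. Under Laplace errors $\underline B>36$. By Theorem 2.1, no procedure of this size exceeds $53$. By Theorem 4.1 below, no linear equivariant one exceeds $8$.

*Proof (of Theorem 1.1).* All the upper bounds are contained in Theorem 2.1.

For (i), use the $p$-sample design with groups of size at least $\lfloor n/p\rfloor$, and estimate by the group means. The error of each mean has $r$th absolute power at most $\|e\|_r^r/\lfloor n/p\rfloor$. Apply Lemma 2.1(i).

For (ii), let $q$ be the least prime that is congruent to $3$ modulo $4$ and at least $\sqrt p$. The prime number theorem for arithmetic progressions gives $q\sim\sqrt p$. Put

$$\lambda=\frac n{q(q+1)},\qquad t=\lceil\lambda/q\rceil,\qquad k=\lfloor\lambda/t\rfloor. \tag{3.3}$$

Then $\lambda\to\infty$ and $k\le q$. If $t=1$, then $k=\lfloor\lambda\rfloor$. If $t\ge2$, then $t<2\lambda/q$, so $k\ge\lfloor q/2\rfloor$. Thus $k\to\infty$, and $k/(k+1)\le N/n\le1$. It follows that

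$$n\kappa=1+\frac nN\cdot\frac k{k-2}\,q\sim\sqrt p, \tag{3.4}$$

and Theorem 3.1 gives (ii).

For (iii), draw $x_1,\dots,x_n$ independently and uniformly from the sphere of radius $\sqrt p$. For a class of sets of Vapnik–Chervonenkis dimension $V$, the expected largest difference between empirical and true probabilities is at most $C\sqrt{V/n}$, with $C$ absolute (Vershynin (2018, Theorem 8.3.23)). Half-spaces have $V=p+1$. We may therefore fix a design whose largest discrepancy over half-spaces is $\Delta=O(\sqrt{p/n})$.

For every unit vector $\theta$ and every $K>0$, integrating tail probabilities gives

$$\frac1n\sum_i|x_i\theta|^r\ge E\min(|\xi_p|^r,K)-2K\Delta,$$

where $\xi_p$ is one coordinate of a uniform point on that sphere. Since $\xi_p$ is asymptotically standard normal, the left side is at least $\gamma_r-o(1)$, uniformly in $\theta$. Also $\|X\theta\|_\infty\le\sqrt p$. Therefore

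$$\|v\|_r^r\ge(\gamma_r-o(1))\,np^{-r/2}\,\|v\|_\infty^r\qquad\text{for all }v\in\mathcal E.$$

Let $T$ be a measurable minimizer of $\|Y-X\theta\|_r^r$ over $\theta\in\mathbf R^p$. Subadditivity of $|\cdot|^r$ gives $\|X(T-\beta)\|_r^r\le2\|e\|_r^r$. Lemma 2.1(i) completes the proof. ■

*Remark.* Part (ii) has a distribution-free form. By (3.1) and (3.4), the largest fitting error is never more than $(1+o(1))\sqrt p$ times the mean absolute error $n^{-1}\sum|e_i|$. By Lemma 2.1(i) and Theorem 2.1 with $r=1$, no design and estimator can guarantee a factor below $\sqrt p$.

## 4. Tail Behavior of Linear Estimators and of the $l_1$ Estimator

We now ask whether the familiar estimators could have done as well on some other design. In this section $1\le r<2$, and $s=r/(r-1)\in(2,\infty]$.

A linear equivariant estimator has the form $T=AY$ with $AX=I$. Its fitted values are $PY$, where $P=XA$ is a projection onto $\mathcal E$, possibly oblique. Denote the rows of $P$ by $P_i$.

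LEMMA 4.1. *Under Condition F, a linear equivariant estimator has $\underline B=\bar B=M^{-r}$, where $M=\max_i\|P_i\|_s$.*

*Proof.* Hölder's inequality and Lemma 2.1(i) give $\underline B\ge M^{-r}$. Conversely, choose $i$ and $w$ with $P_iw=1$ and $\|w\|_r=1/M$. If $\alpha>1$ and $a$ is large, then $P_ie>a$ for all $e\in\alpha aw+Q$. Lemma 2.1(ii) gives $\bar B\le\alpha^rM^{-r}$. ■

Let $B_{\rm lin}(n,p)$ be the supremum of $\underline B$ over all designs and all linear equivariant estimators.

THEOREM 4.1. *Assume Condition F, and let $p\ge2$.*

*(i) If $r=1$, then $\lfloor n/p\rfloor\le B_{\rm lin}(n,p)\le n/p$.*

*(ii) If $1\le r\le4/3$, then*

$$B_{\rm lin}(n,p)\le\Big(\frac{p+2}{3p}\Big)^{r/4}np^{-r/2}.$$

*(iii) If $4/3<r<2$, then under (1.3)*

$$B_{\rm lin}(n,p)\sim np^{-r/2}\Big(1+\frac{p^{s/2}}n\Big)^{1-r}.$$

*This value is attained by least squares on the design of Section 3, with the choices (3.3) and suitable signs.*

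*Proof.* Every projection of rank $p$ satisfies

$$\sum_iP_{ii}=p,\qquad\sum_{i,j}P_{ij}^2\ge\sum_{i,j}P_{ij}P_{ji}=p. \tag{4.1}$$

The first relation gives $M\ge p/n$, which is the upper bound in (i). Group means give the lower bound, as before.

For (ii) we adapt the fourth moment inequality of Sidelnikov (1974) to oblique projections. Let $K=(P_{ij}^2)$. Its columns lie in the span of the coordinatewise products of pairs of columns of $X$. Hence its rank is at most $d=p(p+1)/2$. By (4.1), its singular values $\sigma_1\ge\sigma_2\ge\cdots$ satisfy

$$\sigma_1\ge\frac1n\sum_{i,j}K_{ij}\ge\frac pn,\qquad\sum_l\sigma_l\ge\operatorname{tr}K\ge\frac{p^2}n.$$

Therefore

$$\sum_{i,j}P_{ij}^4=\sum_l\sigma_l^2\ge\sigma_1^2+\frac{(p^2/n-\sigma_1)_+^2}{d-1}.$$

The right side increases in $\sigma_1$ for $\sigma_1\ge p^2/(nd)$, and so in particular for $\sigma_1\ge p/n$. At $\sigma_1=p/n$ it equals $3p^3/\{(p+2)n^2\}$. Some row thus has

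$$\Big(\frac1n\sum_jP_{ij}^4\Big)^{1/4}\ge\frac1n\Big(\frac{3p^3}{p+2}\Big)^{1/4}.$$

Since $s\ge4$, the power mean inequality gives $M\ge n^{-1/r}\{3p^3/(p+2)\}^{1/4}$. Lemma 4.1 now yields (ii).

For (iii), we have $2<s<4$. Put

$$R=(p/n)^s+n^{1-s}p^{s/2}=(\sqrt p/n)^s(n+p^{s/2}).$$

The value asserted in (iii) is $R^{-r/s}$. We must therefore show that the least possible $M^s$ is asymptotic to $R$.

Fix $\delta\in(0,1)$. Suppose first that $\sum_iP_{ii}^2\le\delta p$. By (4.1), the off-diagonal entries then have sum of squares at least $(1-\delta)p$. Applying the power mean inequality to the diagonal and off-diagonal entries separately,

$$nM^s\ge\sum_{i,j}|P_{ij}|^s\ge n(p/n)^s+n^{2-s}\{(1-\delta)p\}^{s/2}.$$

Hence $M^s\ge(1-\delta)^{s/2}R$. If instead $\sum_iP_{ii}^2>\delta p$, then $M^s\ge(\delta p/n)^{s/2}$. This eventually exceeds $R$, because

$$R\,(n/p)^{s/2}=(p/n)^{s/2}+n^{1-s/2}\to0.$$

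So $M^s\ge(1-o(1))R$, uniformly over designs and linear equivariant estimators.

For the converse, take the design given by (3.3), and let $\ell=\lfloor(p-1)/q\rfloor\sim q$. Every block uses either the first $\ell$ or the first $\ell+1$ columns of the array.

We first choose the signs. Draw $q^2$ independent uniform sign vectors of length $q$, each of which defines a signed copy of $W$. Take a row from each of two different copies, restricted to one of the two possible column sets. Their inner product is a sum of at most $q$ independent random signs. By Hoeffding's inequality, it exceeds $4\sqrt{q\log q}$ in absolute value with probability at most $2q^{-8}$. There are at most $2q^4(q+1)^2$ such inner products, and $4(q+1)^2q^{-4}<1$. We may therefore fix sign vectors for which none exceeds this bound. Assign them cyclically to the $t$ copies in the array.

Let $G_{ii'}$ be the inner product of $x_i$ and $x_{i'}$ with the intercept omitted. Then

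$$h_{ii'}=\frac1n+\frac{G_{ii'}}{km}.$$

If run $i$ is outside all blocks, its row of $G$ is zero. For $i\in I_L$, we divide $\sum_{i'}|G_{ii'}|^s$ into three parts.

(a) Runs outside $I_L$ have $|G_{ii'}|\le1$. They contribute at most $n$.

(b) Consider a copy in $I_L$ with the same sign vector as the copy containing $i$. One of its rows has $|G_{ii'}|\le q$. The others have $|G_{ii'}|\le1+q-\ell=o(q)$, and by orthogonality of the columns their squares sum to at most $q(q+1)$. The copy therefore contributes at most

$$q^s+(1+q-\ell)^{s-2}q(q+1)=(1+o(1))q^s.$$

There are at most $1+t/q^2$ such copies. Since $n\ge ktq^2$ and $s<4$, we have $tq^{s-2}=o(n)$. Together these copies contribute at most $(1+o(1))q^s+o(n)$.

(c) Copies in $I_L$ with other sign vectors exist only if $t\ge2$. In that case $k\ge\lfloor q/2\rfloor$, so $m=O(n/q^2)$. They contribute at most $m(16q\log q)^{s/2}$, which is $o(n)$ because $s<4$.

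Thus $\sum_{i'}|G_{ii'}|^s\le(1+o(1))(n+p^{s/2})$, uniformly in $i$. Since $km=N/q\sim n/\sqrt p$, least squares has

$$M\le n^{1/s-1}+(1+o(1))R^{1/s}.$$

The first term is at most $R^{1/s}/\sqrt p$, which proves (iii). ■

Comparison with Theorem 1.1(ii) gives the following.

COROLLARY. *Assume Condition F with $1\le r<2$, and (1.3). Then $B_{\rm lin}(n,p)/B^*(n,p)\to1$ if and only if $r>4/3$ and $n/p^{r/(2r-2)}\to\infty$.*

*Remarks.* For $r\le4/3$, linear estimators achieve asymptotically at most the fraction $3^{-r/4}$ of the optimum, however large $n$ is. For $4/3<r<2$ and $n=o(p^{s/2})$, part (iii) reduces to $(n/p)^r$. In that range the upper bound $\bar h^{-r}$ of HJKP is asymptotically attained.

For orthogonal projections with constant diagonal, $\sum|P_{ij}|^s$ is a multiple of the frame energy studied by Bilyk et al. (2019). There the range $2\le s\le4$ is the one in which maximal equiangular systems, in the dimensions where they exist, are proved optimal.

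Under Laplace errors the $l_1$ estimator is the maximum likelihood estimator. It reaches the right order of magnitude, but only half the optimal value.

THEOREM 4.2. *Assume Condition F with $r=1$. For every design and every measurable choice of the $l_1$ estimator,*

$$\bar B\le\frac n{2\sqrt p}+\sqrt{2n}.$$

*On the design of Section 3 with the choices (3.3), both $\underline B$ and $\bar B$ are asymptotic to $n/(2\sqrt p)$ under (1.3).*

*Proof.* Take $v$ and $i_0$ as in (2.2). Let $u$ be a vertex of the nonempty polytope

$$\{u\in Q:\ X'u=0,\ u_{i_0}=0\}.$$

The polytope is cut from the cube by $p+1$ equations, so the set $J=\{i:|u_i|<1\}$ has at most $p+1$ elements. Define $w_i=0$ if $u_iv_i=-|v_i|$, and $w_i=v_i$ otherwise. Then $w_{i_0}=1$ and $u'(w-v)=\|w-v\|_1$.

Since $u'v=0$, the nonnegative numbers $|v_i|+u_iv_i$ sum to $\|v\|_1$. For $i\notin J$, the $i$th of them equals $2|w_i|$. Hence, by (2.2),

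$$\|w\|_1\le\tfrac12\|v\|_1+\sqrt{p+1}\,\|v\|_2\le\frac n{2\sqrt p}+\sqrt{2n}. \tag{4.2}$$

For any $g\in\mathcal E$ and $c>0$, the relations $u'g=u'v=0$ and $u_{i_0}=0$ give

$$\|cw-g\|_1\ge u'(cw-g)+|c-g_{i_0}|=c\|w-v\|_1+|c-g_{i_0}|.$$

Suppose that $Y\in cw+Q$, and let $g$ be its $l_1$ fit. Then

$$\|cw-g\|_1\le\|Y-g\|_1+n\le\|Y-cv\|_1+n\le c\|w-v\|_1+2n.$$

The last two displays imply $g_{i_0}\ge c-2n$. Take $\beta=0$ and $c=\alpha a$ with $\alpha>1$. Lemma 2.1(ii) gives $\bar B\le\alpha\|w\|_1$, and (4.2) proves the first assertion.

On the design of Section 3, apply (3.1) with $\beta=0$ and $e=g\in\mathcal E$. The trimmed estimator fits such data exactly, so $\|g\|_\infty\le\kappa\|g\|_1$ on $\mathcal E$. The $l_1$ estimator $\hat\beta$ satisfies $\|X(\hat\beta-\beta)\|_1\le2\|e\|_1$. Therefore $\underline B\ge1/(2\kappa)$, by Lemma 2.1(i). Now use (3.4), together with $\sqrt n=o(n/\sqrt p)$. ■

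## 5. Conclusion

Under Condition F and in the limit (1.3), the price of $p$ parameters in tail performance is $p^{\min(r,2)/2}$, with constant exactly one when $r\ge1$. At or beyond the Gaussian exponent, one cannot improve on dividing the observations into $p$ separate samples. Below it, a well-chosen design lets each observation serve many parameters. The leverage $\bar h$ does not detect this difference, since the $p$-sample design and the design of Section 3 both have $\bar h\sim p/n$. For $1\le r\le4/3$ the optimum requires a nonlinear estimator, even though the errors have moments of every order.

We have not determined the constant for $r<1$, the constant for $1\le r<2$ when $n/p$ stays bounded, or the best linear performance for $1<r\le4/3$. Our optimal procedure also offers no protection against gross contamination. Its breakdown point is $1/n$, and each factor is active in at most a fraction $1/q$ of the runs. Mizera and Müller (1999) show how strongly a fixed design governs the breakdown of M-estimators. It would be useful to know the best constant in Theorem 1.1(ii) among procedures that tolerate a given fraction of outliers.
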